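# Sparse Sensing and Universal Robust Recovery of Low Rank Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many measurements each entry of an $m\times n$ matrix must enter if one fixed linear map is to recover every nearly rank-$r$ matrix from noisy data, with the error measured in the nuclear norm. Suppose there are $p=\lambda r(m+n)\le mn$ measurements, with $\lambda$ above an absolute constant. We show that $O(\sqrt{\log(mn)/\log\lambda})$ measurements per entry suffice, using a random map and nuclear norm minimization. We also prove a lower bound for all normalized linear maps and all decoders with the same robustness. For $n\times n$ matrices with $\log n\le r\le n^{1-\alpha}$ and fixed $\alpha>0$, the two bounds agree up to constants when $\lambda\ge(\log n)^\alpha$, and up to a factor $O(\sqrt{\log\log n})$ otherwise.**

Keywords: Matrix rank minimization; compressed sensing; sparse measurements; update time

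## I. Introduction

An $m\times n$ matrix of rank $r$ has $r(m+n-r)$ degrees of freedom, and a comparable number of random linear measurements determines it stably [22], [5]. Fazel, Candès, Recht and Parrilo [9] compared two ways of taking such measurements. Maps with the Restricted Isometry Property (RIP) are *universal*: one map serves all matrices, including those that are only nearly low-rank and are observed with noise. Sketches of the row and column spaces are cheaper, but each of them misses some matrices of rank one. Later versions of these sketches use $(m+n)\,\mathrm{poly}(r)$ measurements and only $O(1)$ operations per entry [7].

In this paper, we ask how cheap universal sensing can be. Our measure of cost is the *sparsity* $s$, the largest number of measurements that involve any one entry. Given access to the map, a change in one entry is processed in $O(s)$ operations, and a matrix with $z$ nonzero entries is sensed in $O(sz)$ operations.

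Write the number of measurements as $p=\lambda r(m+n)$. For $n\times n$ matrices, in the range stated in the abstract, we show that the least sparsity compatible with universal robust recovery is

$$s\asymp\sqrt{\frac{\log n}{\log\lambda}}\qquad\text{when }\lambda\ge(\log n)^\alpha .$$

With the $O(r(m+n)\log(mn))$ measurements used in [9], the answer is therefore $\sqrt{\log n/\log\log n}$. With the optimal $O(r(m+n))$ measurements, sparsity $O(\sqrt{\log n})$ suffices. Constant sparsity is possible exactly when $\lambda$ is polynomially large. By comparison, a map with independent, identically distributed coefficients needs about $\log(mn)$ nonzeros per entry just to see every entry.

For sparse vectors, expanders give universal recovery with logarithmic sparsity [2]. That analysis uses the entrywise $\ell_1$ norm and does not apply to low-rank matrices. Universal matrix guarantees have instead been based on the RIP [22], [5], [17] or on small ball estimates for dense measurements [13]. The RIP forces $s\gtrsim\min\{r,mn/p\}$ [6], [19], so the theory of sparse near-isometries [4] cannot reach our range. Logarithmic sparsity is known to give well-conditioned injectivity on one fixed subspace [25]. Sparse measurements have been studied for exact low-rank recovery without stability guarantees [10], [24], and [14] treats positive semidefinite matrices with a different, rank-based notion of sparsity. Update time lower bounds for vector problems appear in [15]. We know of no earlier result giving either of our two bounds.

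Section II describes the scheme and its guarantee. Section III gives the lower bound and combines the two. The main proofs are in the appendices.

### A. Notation

We assume $1\le r\le m\le n$ and put
$$N=mn,\qquad d=m+n,\qquad L=\log N,\qquad \lambda=p/(rd).$$
The operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. The SVD of $X$ truncated to $r$ terms is $X_r$. Positions in a matrix are called *entries* and denoted by $e$, and $E_e$ is the matrix with a single 1 at $e$. The $p$ coordinates of the measurement vector are called *counters*. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Sensing and recovery based on sparse random maps

Let $\mathbf A$ be the $p\times N$ matrix of a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$.

*Definition 1:* The map $\mathcal A$ is *$s$-sparse* if each column of $\mathbf A$ has at most $s$ nonzeros. It is *normalized* if $\|\mathbf A\|_F^2\le N$. It is *$(r,\Gamma)$-robust* if there is a decoder $(y,\varepsilon)\mapsto\hat X$ such that, for every $X_0$, every $\varepsilon\ge0$ and every $y$ with $\|y-\mathcal A(X_0)\|\le\varepsilon$,
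$$\|\hat X-X_0\|_*\le\Gamma\left(\|X_0-X_{0,r}\|_*+\sqrt r\,\varepsilon\right).\tag{1}$$

Normalization fixes the scale against which noise is measured. Inequality (1) is the nuclear norm guarantee of [9, Theorem 5], with the noise term that the same proof gives for RIP maps.

Give each entry $e$ a list of $s$ *slots* $(e,\tau)$, $1\le\tau\le s$. Each slot receives a uniform counter $\ell_{e\tau}\in\{1,\dots,p\}$ and a uniform sign $\zeta_{e\tau}$, all independently. The scheme is as follows.

- **Sensing:** Measure with $\mathcal A=\mathcal B/\sqrt{2s}$, where
$$\mathcal B(X)_\ell=\sum_{(e,\tau):\ \ell_{e\tau}=\ell}\zeta_{e\tau}X_e.\tag{2}$$
- **Recovery:** Given $y$ and $\varepsilon$, let $\hat X$ solve
$$\text{minimize }\|X\|_*\quad\text{subject to}\quad\|y-\mathcal A(X)\|\le\varepsilon.\tag{3}$$

Up to scaling, (2) is the hashing map of [8], and (3) is the decoder of [9].

*1) Ideal case:* Our first result is a robust null space property, in the spirit of [13].

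*Theorem 2:* There are absolute constants $\lambda_0,C_0,C_*$ with the following property. Suppose $\lambda\ge\lambda_0$, $p\le mn$, and
$$s=\left\lceil C_0\sqrt{\frac{\log(mn)}{\log\lambda}}\right\rceil.\tag{4}$$
With probability at least $1-1/(mn)$, the $s$-sparse map $\mathcal A$ is normalized and
$$\|X_r\|_*\le\tfrac14\|X\|_*+C_*\sqrt r\,\|\mathcal A(X)\|\qquad\text{for all }X.\tag{5}$$

As we show next, (5) implies that (3) recovers every matrix of rank at most $r$ exactly from noiseless data.

Theorem 2 is proved in Appendix II. Matrices whose mass is spread over many entries are handled by a covering argument. For the others, we read the largest entries from counters that they do not share with one another. At sparsity (4) such counters need not exist for an arbitrary set of entries. However, few sets can carry the large entries of a matrix of small nuclear norm, and for those sets they do exist. The interference from smaller entries is then compared, at all scales together, with the norm of a single random matrix. This avoids a logarithmic loss in $p$.

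*2) General $X_0$ and noisy measurements:*

*Theorem 3:* On the event of Theorem 2, for every $X_0$ and every $y$ with $\|y-\mathcal A(X_0)\|\le\varepsilon$, any solution of (3) obeys
$$\|\hat X-X_0\|_*\le4\|X_0-X_{0,r}\|_*+8C_*\sqrt r\,\varepsilon.\tag{6}$$
Thus $\mathcal A$ is $(r,\Gamma_0)$-robust with $\Gamma_0=\max\{4,8C_*\}$.

*Proof:* Put $H=\hat X-X_0$ and $\Delta=X_0-X_{0,r}$. Mirsky's inequality for singular values [12] gives
$$\|X_0\|_*\ge\|X_0+H\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(H)|\ge\|X_{0,r}\|_*-\|H_r\|_*+\|H-H_r\|_*-\|\Delta\|_*.$$
Hence $\|H\|_*\le2\|H_r\|_*+2\|\Delta\|_*$. Now apply (5) and $\|\mathcal A(H)\|\le2\varepsilon$. ■

*3) Comparison with the RIP:* We recall the argument of [6]. Suppose an $s$-sparse map preserves the norm of every matrix of rank at most $r$ within a factor $1\pm\delta$. Each column has a coefficient of magnitude at least $(1-\delta)/\sqrt s$, so some counter has $k=\min\{r,\lceil N/p\rceil\}$ such coefficients. The matrix with matching signs on these $k$ entries has rank at most $r$. Testing the map on it gives $s\ge k(1-\delta)^2/(1+\delta)^2$. For $m=n$, $r=\sqrt n$ and bounded $\lambda$, the RIP therefore needs $s\gtrsim\sqrt n$, whereas Theorem 3 uses $s=O(\sqrt{\log n})$.

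## III. Limits on the sparsity of robust schemes

### A. A lower bound for all maps and decoders

*Theorem 4:* Let $\lambda\ge2$ and $\Gamma\ge1$. Every normalized, $s$-sparse, $(r,\Gamma)$-robust map with $p=\lambda r(m+n)$ measurements satisfies
$$s^2\ge\frac{c}{\Gamma^2}\min\left\{r,\ \frac{\log(m/r)}{\log(\lambda\Gamma s)}\right\}.\tag{7}$$

The coefficients may be arbitrary real numbers, and the decoder need not be efficient. The proof is in Appendix III.

The square root has a simple informal explanation. To hide one entry we must cancel it in each of its $s$ counters. If each counter is cancelled by about $s$ small entries, the disturbance to other counters can pass for noise. To keep the rank low, these $s^2$ entries must lie in a fixed set of about $r$ rows. This has probability roughly $\lambda^{-s^2}$, and there are polynomially many entries to try.

Tree-shaped near-kernel vectors of this kind are known for random sparse matrices [11]. A general map may have heavily overlapping counters, in which case the disturbances add coherently. We handle this by grouping the counters of each entry into blocks and cancelling one block at a time.

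### B. The optimal sparsity

Fix $\alpha\in(0,1)$ and $\Gamma\ge\Gamma_0$. Let $s^\star$ be the least sparsity of a normalized $(r,\Gamma)$-robust map on $n\times n$ matrices with $p=2\lambda rn$ measurements.

*Corollary 5:* If $\log n\le r\le n^{1-\alpha}$, $\lambda\ge\lambda_0$ and $p\le n^2$, then
$$c_{\alpha,\Gamma}\sqrt{\frac{\log n}{\log(\lambda\log n)}}\ \le\ s^\star\ \le\ C\sqrt{\frac{\log n}{\log\lambda}}.\tag{8}$$
The two sides have the same order when $\lambda\ge(\log n)^\alpha$. Moreover, $s^\star$ stays bounded as $n\to\infty$ if and only if $\lambda\ge n^{\Omega(1)}$.

*Proof:* Theorems 2 and 3 give the upper bound. Substituting it in the logarithm in (7), and using $r\ge\log n$ and $\log(n/r)\ge\alpha\log n$, gives the lower bound. The remaining claims follow from (8). ■

## IV. Conclusions and Future Directions

Universal robust recovery in the nuclear norm is possible with far sparser measurements than the RIP allows. For the ranks in Corollary 5 and any polylogarithmic oversampling factor $(\log n)^a$, $a>0$, the optimal cost per entry has order $\sqrt{\log n/\log\log n}$.

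Several questions remain. For bounded $\lambda$, the two sides of (8) differ by a factor $\sqrt{\log\log n}$. The lower bound uses the noise term in (1), so it does not cover schemes that require exact data. Our guarantee is in the nuclear norm, and we do not claim the Frobenius bound of [9, Theorem 4]. Finally, the map is random and must be stored, and recovery solves a semidefinite program. A short description of the map and a faster decoder would both be useful.

## Appendix I

*Probabilistic tools.* In this appendix and the next we work under the assumptions of Theorem 2. Then $\sqrt N\le d\le p\le N$, so $L/2\le\log d\le L$. The constant $\lambda_0$ is chosen last. Since $N\ge\lambda\ge\lambda_0$, we may assume that $\lambda$, $L$ and $d$ exceed any constant fixed earlier.

Besides the inequalities of Paley–Zygmund, McDiarmid and Sudakov, we use three standard facts.

First, let $Y_i$ be independent random matrices and $\epsilon_i$ independent signs. Let $g$ be $a$-Lipschitz with $g(0)=0$, and suppose $\|X\|_*\le16$ on a set $\mathcal T$. Symmetrization and contraction [16] give
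$$\mathbb E\sup_{X\in\mathcal T}\sum_ig(\langle Y_i,X\rangle)\le\sup_{X\in\mathcal T}\mathbb E\sum_ig(\langle Y_i,X\rangle)+Ca\,\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|.\tag{9}$$

Second, if $0\le g\le b^2$ and $W$ is the supremum on the left of (9), then $W/b^2$ is self-bounding. Hence [3, Theorem 6.12]
$$\mathbb P(W>2\,\mathbb EW+Cb^2x)\le e^{-x}\qquad(x>0).\tag{10}$$

Third, for a matrix with i.i.d. centered entries, the expected operator norm is at most $C$ times the expected largest Euclidean norm of a row or column [23].

*Lemma 6:* Let $Z\in\mathbb R^{m\times n}$ have i.i.d. entries of variance $\sigma^2$, each a sum of independent symmetric variables bounded by 1. For $1\le\theta\le L$,
$$\mathbb E\|Z\|\le C\left(\sigma\sqrt{e^\theta d}+\sqrt{L/\theta}\right).$$

*Proof:* We have $\mathbb Ee^{\mu Z_e}\le\exp(\sigma^2(\cosh\mu-1))$. If $\sigma^2\le d^{-1/2}$, take $\mu=\frac12\log d$ and $\beta=16$. Otherwise take $\mu=1/(1+\sigma)$ and $\beta=4(1+\sigma)L$. In both cases $\mathbb Ee^{\mu|Z_e|}\le6$ and $\mu\beta\ge4L$. Entries larger than $\beta$ in magnitude therefore contribute at most $6\beta N^{-3}$ to $\mathbb E\|Z\|$.

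Replace these entries by zero. The squared norm $R$ of any row or column then satisfies $\mathbb Ee^{\theta R/\beta^2}\le\exp(de^\theta\sigma^2/\beta^2)$. Thus $\mathbb E\max R\le(\beta^2\log d+de^\theta\sigma^2)/\theta$, and [23] gives
$$\mathbb E\|Z\|\le C\left(\beta\sqrt{L/\theta}+\sigma\sqrt{e^\theta d}\right).$$
This settles the first case. In the second, $\sigma\sqrt d\ge d^{1/4}$, so $\beta\sqrt L\le C\sigma\sqrt d$. ■

The next lemma is a sparse variant of Maurey's convex infimum convolution inequality [18], and its proof follows his tensorization method.

*Lemma 7:* Let $\theta\ge1$, $\rho>0$ and $\bar\rho=8e^\theta\rho\le1$. Let $\xi$ and $\bar\xi$ have independent symmetric coordinates in $\{0,\pm1\}$, with $\mathbb P(\xi_i\ne0)\le\rho$ and $\mathbb P(\bar\xi_i\ne0)=\bar\rho$. For convex $f:\mathbb R^I\to\mathbb R$, define
$$Qf(x)=\min_{z,z':\ |z_i|\le|x_i|\ \forall i}\left\{f(x-z-z')+\theta\|z\|_1+\|z'\|^2/\bar\rho\right\}.$$
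Then $\mathbb Ee^{Qf(\xi)}\le e^{\mathbb Ef(\bar\xi)}$.

*Proof:* The minimum exists because $f$ is continuous and has an affine minorant.

Suppose first that $I=1$. We may assume $f(0)=0$ and $u=f(1)\ge v=f(-1)$. Convexity gives $u+v\ge0$. Put $a=\min\{1,\max\{-v,0\}\}$. The choice $z'=\bar\rho a/2$ shows that $Qf(0)\le-\bar\rho a^2/4$, so $e^{Qf(0)}\le1-\bar\rho a^2/8$. Also $Qf(\pm1)\le\min\{f(\pm1),\theta\}$.

The function $g(x)=e^{\min\{x,\theta\}}$ is $e^\theta$-Lipschitz, and we claim that
$$g(u)+g(v)-2\le e^\theta(u+v+a^2).$$
For $v\ge0$ this is the Lipschitz bound. For $v<0$, combine $g(u)\le g(-v)+e^\theta(u+v)$ with $g(-v)+g(v)-2\le e^\theta a^2$. Since $\rho\le1/2$,
$$\mathbb Ee^{Qf(\xi)}\le1-\frac{\bar\rho a^2}{16}+\frac{\rho e^\theta}{2}(u+v+a^2)\le1+\frac{\bar\rho(u+v)}2=1+\mathbb Ef(\bar\xi)\le e^{\mathbb Ef(\bar\xi)}.$$

For general $I$, fix the first $I-1$ coordinates $x'$. Let $F(t)$ be the result of applying $Q$ to $f(\cdot,t)$ in these coordinates. Partial minimization preserves convexity, so $F$ is convex. With $\bar f=\mathbb Ef(\cdot,\bar\xi_I)$, the case $I=1$ gives
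$$\mathbb Ee^{Qf(x',\xi_I)}\le e^{\mathbb EF(\bar\xi_I)}\le e^{Q\bar f(x')}.$$
Induction completes the proof. ■

## Appendix II

*Proof of Theorem 2.* The variables $\|\mathcal B(E_e)\|^2$ are independent, lie in $[0,s^2]$ and have mean $s$. Hence $\mathcal A$ is normalized except with probability $e^{-2N/s^2}$. Note that $C_0\le s\le L$.

Define
$$\omega(x)=\min\{1,r|x|\},\qquad\varphi(x)=|x|\,\omega(x),\qquad\mathcal X=\Big\{X:\ \sum_e\varphi(X_e)=1,\ \|X\|_*\le8\Big\}.$$
Any nonzero $X$ can be scaled so that $\sum_e\varphi(X_e)=1$. Its entries larger than $1/r$ in magnitude then have $\ell_1$ norm at most 1, and the others have Frobenius norm at most $r^{-1/2}$. Therefore $\|X_r\|_*\le2$, and (5) holds if $\|X\|_*>8$. It remains to prove
$$\|\mathcal B(X)\|\ge c\sqrt{s/r}\qquad\text{for all }X\in\mathcal X.\tag{11}$$

Let $K=2^J$ satisfy $C_1rd\le sK<2C_1rd$, where $C_1\ge1$ is fixed in part A. Then $K\ge r$ and $sK/p\le2C_1/\lambda\le1/2$. Order the entries of $X$ by decreasing magnitude, and call the magnitudes $x_1\ge x_2\ge\cdots$. We call $X\in\mathcal X$ *spread* if $\sum_{i>K}\varphi(x_i)\ge1/2$, and *concentrated* otherwise.

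### A. Spread matrices

Put $b=(rK)^{-1/2}\le1/r$, $g(x)=\min\{x^2,b^2\}$ and $G(X)=\sum_\ell g(\mathcal B(X)_\ell)$. Since $\varphi(x_K)\le1/K=\varphi(b)$, a spread matrix satisfies
$$\frac1{2r}\le\sum_eg(X_e)\le\frac1r.$$

Fix a spread $X$, and let $V_\ell$ be the sum of $g(X_e)$ over the slots in counter $\ell$. Averaging over the signs, the Paley–Zygmund inequality gives $\mathbb E_\zeta\, g(\mathcal B(X)_\ell)\ge\min\{V_\ell,b^2\}/24$. We have $\mathbb EV_\ell\le s/(rp)\le b^2$, so $\mathbb EV_\ell^2\le2b^2\,\mathbb EV_\ell$. Since $\min\{V,b^2\}\ge V-V^2/(4b^2)$, it follows that $\mathbb EG(X)\ge s/(100r)$.

Resampling one slot of $e$ changes $G(X)$ by at most $4b\sqrt{g(X_e)}$. By McDiarmid's inequality,
$$\mathbb P\big(G(X)<s/(200r)\big)\le e^{-csK}.\tag{12}$$
By Sudakov's inequality, the set of spread matrices has a $\delta/\sqrt r$-net in Frobenius norm with at most $\exp(Crd/\delta^2)$ elements, all of them spread.

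Now let $\mathcal T=\{Z:\|Z\|_*\le16,\ \|Z\|_F\le\delta/\sqrt r\}$. Given the slot locations, the counters are independent, and $\mathbb E_\zeta\, G(Z)\le s\delta^2/r$ on $\mathcal T$. Apply (9) and (10) conditionally on the locations. The matrix in the last term of (9) has i.i.d. entries, each a sum of $s$ signs, so its expected norm is at most $C\sqrt{sd}$ by Lemma 6. With probability at least $1-N^{-3}$,
$$\sup_{Z\in\mathcal T}G(Z)\le\frac sr\left(2\delta^2+C\sqrt{\frac{rd}{sK}}+\frac{CL}{sK}\right).$$

Choose $\delta$ small and then $C_1$ large, so that the right side is at most $s/(800r)$ and the sum of (12) over the net is at most $N^{-3}$. For a spread $X$ with nearest net point $X'$,
$$\|\mathcal B(X)\|^2\ge G(X)\ge\tfrac12G(X')-G(X'-X)\ge\frac s{800r}.$$
This proves (11) for spread matrices.

### B. The possible sets of large entries

Let $\mathcal F_k$ be the family of $k$-element sets $S$ of entries such that some $X\in\mathcal X$ has $\varphi(X_e)\ge1/(kL^3)$ for all $e\in S$. We count these sets by planting them in a random set, an idea from the encoding arguments of [1], [20].

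*Lemma 8:* If $\mathcal F_k$ is nonempty, then $\log|\mathcal F_k|\le Ck\log\big(L(1+rd/k)\big)$.

*Proof:* If $k\le r\sqrt d$, use $|\mathcal F_k|\le N^k$. Otherwise put $t=(rkL^3)^{-1/2}$ and $g(x)=\min\{1,x^2/t^2\}$. This function is $2/t$-Lipschitz, and $\sum_eg(X_e)\le kL^3$ on $\mathcal X$. If $X$ witnesses $S\in\mathcal F_k$, then $g(X_e)=1$ on $S$.

Let $U$ contain each entry independently with probability $q=L^{-6}/(1+rd/k)$. By (9) and Lemma 6,
$$\mathbb E\max_{S\in\mathcal F_k}|U\cap S|\le qkL^3+\frac Ct\big(\sqrt{qd}+\sqrt L\big)\le Ck\big(L^{-3/2}+L^2d^{-1/4}\big)\le\frac k{2L}.$$
Call a set *thin* if it meets every member of $\mathcal F_k$ in at most $k/L$ entries. Then $U$ is thin with probability at least $1/2$, and subsets of thin sets are thin. For each $S\in\mathcal F_k$, the event
$$\{S\subset U\text{ and }U\setminus S\text{ is thin}\}$$
therefore has probability at least $q^k/2$.

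If the events of $S$ and $S'$ both occur, then $|S'\setminus S|\le k/L$. So at most $2^k(N+1)^{k/L}\le e^{3k}$ of these events occur together. Hence $|\mathcal F_k|\,q^k/2\le e^{3k}$. ■

Let $\operatorname{col}(S)$ be $s|S|$ minus the number of counters occupied by the slots of $S$.

*Lemma 9:* There is an absolute constant $C_2$ such that, if $C_0\ge8C_2$, the following hold with probability at least $1-N^{-2}$ for all $k$ and all $S\in\mathcal F_k$.

(a) If $k\le p/L^3$, then $\operatorname{col}(S)\le C_2k$.

(b) If $k\le K$, then $\operatorname{col}(S)\le sk/8$.

*Proof:* Expose the slots of $S$ one at a time. Each lands in an occupied counter with probability at most $sk/p$, so
$$\mathbb P(\operatorname{col}(S)\ge u)\le\big(3s^2k^2/(pu)\big)^u.$$

If $k\le p/L^3$, then $s^2\le(p/k)^{2/3}$, and $|\mathcal F_k|\le(p/k)^{Ck}$ by Lemma 8. Take $u=C_2k$ with $C_2$ large. The union bound over $\mathcal F_k$ is at most $(k/p)^{6k}\le p^{-6}\le N^{-3}$. This gives (a), and also (b) for these $k$, because $s\ge8C_2$.

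If $p/L^3<k\le K$, then $\lambda\le2C_1L^3$, so $s\ge L^{1/3}$. Lemma 8 gives $\log|\mathcal F_k|\le Ck\log L\le sk/16$. For $u=sk/8$, the probability above is at most $e^{-sk/8}$, since $sK/p\le2C_1/\lambda$. The union bound is again at most $N^{-3}$. Summing over $k$ finishes the proof. ■

### C. Concentrated matrices

*1) Profiles and records:* For $0\le j\le J$, put $k_j=2^j$. Let $S_j$ consist of the first $k_j$ entries of $X$ in our order, and let $S_{-1}=\emptyset$. Let $t_j$ be $x_{k_j}$ rounded down to a power of two, or zero if $x_{k_j}<N^{-2}$. We call $(t_j)$ the *profile* of $X$. It is nonincreasing and bounded by 1, so there are at most $16N^3$ profiles.

Put $w_j=\omega(t_j)$ and $a_j=k_j\varphi(t_j)=k_jw_jt_j$. Call $j$ *active* if $a_j\ge L^{-3}$. For active $j$ we have $S_j\in\mathcal F_{k_j}$, $|X_e|\ge t_j$ on $S_j$, and $|X_e|<2t_j$ off $S_j$.

For concentrated $X$, dyadic summation gives $1/2\le\sum_{j=0}^Jk_j\varphi(x_{k_j})\le2$. Rounding to a power of two loses at most a factor 4, and the discarded terms total at most $(J+1)(L^{-3}+N^{-1})$. From now on, sums over levels run over active levels only. We obtain
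$$\frac1{10}\le\sum_ja_j\le2,\qquad\sum_jk_jw_j^2\le r\sum_ja_j\le2r.\tag{13}$$

A *record at level $j$* consists of:

- the profile of some concentrated matrix, in which $j$ is active;
- a chain $S_0\subset\dots\subset S_j$ with $|S_i|=k_i$ and $S_j\in\mathcal F_{k_j}$;
- a sign $\chi_e$ for each $e\in S_j$.

A concentrated $X$ defines a record at each active level, with $\chi_e=\operatorname{sign}X_e$. There are at most $16N^3\,8^{k_j}|\mathcal F_{k_j}|$ records at level $j$. We have $rd\le LK$ and $k_j\log(LK/k_j)\ge\log(LK)\ge L/2$. By Lemma 8, the number of records is therefore at most $N^{-3}e^{k_jh_j}$, where
$$h_j=C_3\log(LK/k_j)\le2C_3L\tag{14}$$
and $C_3\ge1$ is an absolute constant.

*2) A test vector:* Given a record at level $j$, let $T_j$ be the set of counters that contain exactly one slot of $S_j$, that slot belonging to an entry of $S_j\setminus S_{j-1}$. If this slot is $(e,\tau)$, give its counter the value $\zeta_{e\tau}\chi_e$. Give all other counters the value zero, and call the resulting vector $y_j$. Along a chain, the sets $T_j$ are disjoint.

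For the slots of entries outside $S_j$, put
$$\xi^{(j)}_{e\tau}=\zeta_{e\tau}\,y_j(\ell_{e\tau}).$$
For a vector $z$ indexed by these slots, let $[z]$ be the matrix with entries $\sum_\tau z_{e\tau}$, equal to zero on $S_j$.

For the records of $X$, Lemma 9(b) gives $|T_j|\ge sk_j/2-2\operatorname{col}(S_j)\ge sk_j/4$. Set $y=\sum_jw_jy_j$. By (13),
$$\|y\|^2\le2rs,\qquad\langle y,\mathcal B(X)\rangle\ge\frac s{40}-|I(X)|,\qquad I(X):=\sum_jw_j\langle[\xi^{(j)}],X\rangle.\tag{15}$$
To prove (11), it suffices to show that $|I(X)|\le s/80$.

*3) Comparison with one random matrix:* We pass through the levels in order, replacing the levels not yet reached by independent random matrices. A similar device is called random playout in online learning [21]. For a small constant $\eta\in(0,1)$, put
$$\theta=\tfrac14\log\lambda,\qquad\rho_j=\frac{2sk_j}p,\qquad\bar\rho_j=8e^\theta\rho_j,\qquad\gamma_j=\frac{\eta sa_j}{k_jh_j}.$$
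Note that $\bar\rho_j\le C\lambda^{-3/4}k_j/K\le1$.

Let $\Xi_j$ be independent auxiliary matrices with i.i.d. entries. Each entry is a sum of $s$ independent symmetric $\{0,\pm1\}$ variables that are nonzero with probability $\bar\rho_j$. Define the convex functions
$$f_j(M)=\mathbb E\Big\|M+\sum_{i>j}w_i\Xi_i\Big\|,$$
which depend only on the profile. By (13), the entries of $\sum_iw_i\Xi_i$ have variance at most $32e^\theta s^2r/p$. Lemma 6 and (4) give
$$f_{-1}(0)\le Cs\big(\lambda^{-1/4}+C_0^{-1}\big).\tag{16}$$

Define matrices $M_j$ recursively. Put $M_{-1}=0$, and $M_j=M_{j-1}$ at inactive levels. At an active level, consider
$$f(x)=f_j(M_{j-1}+w_j[x])/\gamma_j.$$
Let $z_j,z_j'$ attain $Qf(\xi^{(j)})$, with parameters $\theta$ and $\bar\rho_j$, and put $M_j=M_{j-1}+w_j[\xi^{(j)}-z_j-z_j']$. Ties are broken by a fixed rule. Thus $M_j$ depends only on the record at level $j$ and on $\xi^{(i)}$ for active $i\le j$.

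Fix a record at level $j$. Condition on the locations and signs of all slots of $S_j$, and on $\xi^{(i)}$ for active $i<j$. This fixes $y_j$ and $M_{j-1}$, and the remaining slots stay independent. A slot known to lie in an earlier active $T_i$ has $\xi^{(j)}_{e\tau}=0$. Any other slot is uniform on at least $p/2$ counters and has a uniform sign. Hence $\xi^{(j)}$ satisfies the hypotheses of Lemma 7 with $\rho=\rho_j$.

Restoring the missing slots of $S_j$ by Jensen's inequality gives $\mathbb Ef(\bar\xi)\le f_{j-1}(M_{j-1})/\gamma_j$. By Lemma 7 and Markov's inequality, except with probability $e^{-k_jh_j}$,
$$f_j(M_j)+\gamma_j\left(\theta\|z_j\|_1+\|z_j'\|^2/\bar\rho_j\right)\le f_{j-1}(M_{j-1})+\eta sa_j.\tag{17}$$
By the count of records, (17) holds for all levels and all records, except with probability $(J+1)N^{-3}$.

Now sum (17) along the records of $X$. Since $f_J(M_J)=\|M_J\|$ and $|\langle M_J,X\rangle|\le8\|M_J\|$, we obtain
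$$|I(X)|\le8f_{-1}(0)+16\eta s+I_1+I_2,\tag{18}$$
where
$$I_1=\sum_j\Big(w_j|\langle[z_j],X\rangle|-\gamma_j\theta\|z_j\|_1\Big),\qquad I_2=\sum_j\Big(w_j|\langle[z_j'],X\rangle|-\frac{\gamma_j\|z_j'\|^2}{\bar\rho_j}\Big).$$

*4) The term $I_2$:* If $|x|\le2t$, then $\omega(t)|x|\le2\omega(x)t$, and so $\omega(t)^2x^2\le2\varphi(t)\varphi(x)$. Hence $w_j^2\sum_{e\notin S_j}X_e^2\le2a_j/k_j$. Apply Cauchy–Schwarz and maximize over $\|z_j'\|$. This gives
$$I_2\le\sum_j\frac{\bar\rho_j\,s\,a_j}{2\gamma_jk_j}=\sum_j\frac{\bar\rho_jh_j}{2\eta}\le\frac{C\lambda^{-3/4}\log L}\eta\le\frac{Cs}{\eta\sqrt\lambda},\tag{19}$$
where the last step uses (4).

*5) The term $I_1$:* Since $|z_j|\le|\xi^{(j)}|$ coordinatewise,
$$I_1\le\sum_j\ \sum_{(e,\tau):\ e\notin S_j,\ \ell_{e\tau}\in T_j}w_j\left(|X_e|-\frac{\eta s\theta}{h_j}\,t_j\right)_+.\tag{20}$$

Suppose $k_j>p/L^8$. Then $h_j\le9C_3\log L$, while $s\theta\ge\sqrt L$. So $\eta s\theta/h_j\ge2$, and level $j$ contributes nothing.

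Suppose $k_j\le p/L^8$. Take $C_0^2\ge8C_3/\eta^2$. Then $\eta s\ge1$, and (4) and (14) give $\eta s\theta/h_j\ge1/(\eta s)$. A positive term in (20) must therefore have $|X_e|>t_j/(\eta s)$. Such a term is at most $w_j|X_e|\le\eta s\,\varphi(X_e)$, and its entry satisfies
$$\varphi(X_e)\ge\frac{\varphi(t_j)}{s^2}\ge\frac{L^3}p=:u_0.$$

Let $n_e$ be the number of slots of $e$ whose counters also contain a slot of an earlier entry in our order. Every slot in (20) is of this kind, and it appears at most once because the $T_j$ are disjoint. With $S(u)=\{e:\varphi(X_e)\ge u\}$, it follows that
$$I_1\le\eta s\sum_{e\in S(u_0)}n_e\,\varphi(X_e)\le\eta s\int_0^1\operatorname{col}\big(S(\max\{u,u_0\})\big)\,du.$$

For $u\ge u_0$, the size $k=|S(u)|$ is at most $p/L^3$. If $ku\ge L^{-3}$, then $S(u)\in\mathcal F_k$, and Lemma 9(a) gives $\operatorname{col}(S(u))\le C_2k$. Otherwise $\operatorname{col}(S(u))\le sk\le1/(uL^2)$. Since $\int_0^1|S(u)|\,du=1$,
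$$I_1\le\eta s\left(C_2+\frac{1+\log(1/u_0)}{L^2}\right)\le(C_2+1)\eta s.\tag{21}$$

*6) Choice of constants:* Combining (16), (18), (19) and (21),
$$|I(X)|\le Cs\left(\eta+C_0^{-1}+\lambda^{-1/4}+\eta^{-1}\lambda^{-1/2}\right).$$
Choose $\eta$ small, then $C_0$ large, and finally $\lambda_0$ large. Then $|I(X)|\le s/80$, and (15) gives (11) for concentrated matrices. The failure probabilities in this appendix total less than $1/N$. ■

## Appendix III

*Proof of Theorem 4.* A robust map is nonzero, so $s\ge1$. Put
$$D=\frac mr,\qquad\eta=\frac1{20\Gamma},\qquad M=\frac{32s}{\eta^2},\qquad\kappa=\left\lceil\frac{100\lambda s^4}{\eta^2}\right\rceil.$$
If $sM>r/16$, then (7) holds. We therefore assume $sM\le r/16$. Note that $p\le2\lambda N/D$.

*1) A necessary condition:* The data $y=0$, $\varepsilon=\|\mathcal A(X)\|$ are consistent with both $X$ and $0$. By (1),
$$\|X\|_*\le\Gamma\|X-X_r\|_*+2\Gamma\sqrt r\,\|\mathcal A(X)\|.$$
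Apply this to $X-U$ and use $\|U\|_*\le\sqrt{rD}\,\|U\|_F$. For every $U$,
$$\|X\|_*\le\Gamma\|X-X_r\|_*+2\Gamma\sqrt r\left(\sqrt D\,\|U\|_F+\|\mathcal A(X-U)\|\right).$$
The minimum over $U$ of $D\|U\|_F^2+\|\mathcal A(X-U)\|^2$ equals $\|W\mathcal A(X)\|^2$, where $W=(I+\mathbf A\mathbf A^T/D)^{-1/2}$. Here $\|W\|\le1$ and $\|W\mathbf A\|^2\le D$.

Call a counter *large* if it involves more than $\kappa D$ entries. There are at most $sN/(\kappa D)$ large counters. Let $\mathbf A'$ be $\mathbf A$ with their rows set to zero. Let $\Pi$ be the orthogonal projection onto the image under $W$ of their coordinate subspace, and put $\mathbf A''=\Pi W\mathbf A$. Then
$$W\mathbf A=\mathbf A''+(I-\Pi)W\mathbf A',\qquad\|\mathbf A''\|_F^2\le sN/\kappa.$$
Let $\tilde{\mathcal A}$ be the map obtained by stacking $\mathbf A'$ and $\mathbf A''$. We have $\|W\mathcal A(X)\|\le\|\tilde{\mathcal A}(X)\|$, so
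$$\|X\|_*\le\Gamma\|X-X_r\|_*+3\Gamma\sqrt r\,\|\tilde{\mathcal A}(X)\|\qquad\text{for all }X.\tag{22}$$

Let $\Omega$ be the set of entries whose column has squared norm at most $4$ in $\mathbf A'$ and at most $4s/\kappa$ in $\mathbf A''$. By normalization and Markov's inequality, $|\Omega|\ge N/2$.

*2) Grouping the counters:* The *features* of $e\in\Omega$ are the pairs $(\ell,\lfloor\kappa\mathbf A'_{\ell e}\rfloor)$ with $\mathbf A'_{\ell e}\ne0$. Each entry has at most $s$ features, each counter gives at most $5\kappa$ features, and each feature belongs to at most $\kappa D$ entries.

Suppose the features of each $e$ are partitioned into a family $\mathcal P(e)$ of nonempty blocks. For a block $P$, write $\Omega_P=\{e\in\Omega:P\in\mathcal P(e)\}$. Put $\Lambda=8\kappa^3D$. Property (a) below is a spreadness condition of the kind used in [1].

*Lemma 10:* The partitions can be chosen so that:

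(a) each feature outside a block $P$ belongs to at most $|\Omega_P|/\kappa^2$ entries of $\Omega_P$;

(b) $\Psi:=\sum_{e\in\Omega}\sum_{P\in\mathcal P(e)}\log(\Lambda/|\Omega_P|)\le CsN\log\kappa$.

*Proof:* Choose the partitions to minimize $\Psi=\sum_P\psi(|\Omega_P|)$, where $\psi(x)=x\log(\Lambda/x)$ and $\psi(0)=0$. With $x_0=D/(10\kappa\lambda)$, we have $\psi(x)\le x\log(\Lambda/x_0)+x_0$. The partitions into singletons therefore have value at most $sN\log(80\lambda\kappa^4)+N$. This proves (b).

Suppose a feature $f\notin P$ belongs to $g>|\Omega_P|/\kappa^2$ entries of $\Omega_P$. For each of these entries, merge $P$ with the block $P'$ that contains $f$. Let $g_{P'}$ be the number of merges with a given $P'$, so that $\sum_{P'}g_{P'}=g$.

The function $\psi$ is concave and subadditive, with derivative $\log(\Lambda/x)-1$. Hence $\Psi$ changes by at most
$$\sum_{P'}g_{P'}\left(2+\log\frac{|\Omega_P|\,|\Omega_{P'}|}{\Lambda\,g_{P'}}\right)\le g\left(2+\log\frac{|\Omega_P|\,\kappa D}{\Lambda g}\right)<g(2-\log8)<0.$$
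The first inequality uses Jensen's inequality and $\sum_{P'\ni f}|\Omega_{P'}|\le\kappa D$. This contradicts minimality and proves (a). ■

*3) Cancelling one entry:* Let $\mu_P=|\Omega_P|^{-1}\sum_{e'\in\Omega_P}E_{e'}$, and fix $e\in\Omega$ and $P\in\mathcal P(e)$. On each counter of $P$, the images of $\mu_P$ and $E_e$ under $\mathbf A'$ differ by at most $1/\kappa$. By Lemma 10(a), any other row of $\mathbf A'$ involves at most a fraction $5/\kappa$ of $\Omega_P$. By Cauchy–Schwarz, the image of $\mu_P$ on those rows has squared norm at most $20/\kappa$. Including the contribution of $\mathbf A''$,
$$\Big\|\tilde{\mathcal A}\Big(E_e-\sum_{P\in\mathcal P(e)}\mu_P\Big)\Big\|\le\frac{\sqrt s}\kappa+s\sqrt{\frac{20}\kappa}+2(1+s)\sqrt{\frac s\kappa}\le\frac{10s^2}{\sqrt\kappa}\le\eta.$$

Write $\mu_P=\mu_P'+\mu_P''$, where $\mu_P''$ is the part in matrix rows that contain more than $\kappa$ entries of $\Omega_P$. The nuclear norm is at most the sum of the row norms, so $\|\mu_P''\|_*\le\kappa^{-1/2}$. Put
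$$V_e=\sum_{P\in\mathcal P(e)}\mu_P'',\qquad\nu_e=\sum_{P\in\mathcal P(e)}\mu_P'.$$
Then $\|V_e\|_*\le\eta$, and the entries of $\nu_e$ are nonnegative with sum at most $s$.

Let $Z$ have independent Poisson entries with mean matrix $M\nu_e$. The columns of $\tilde{\mathcal A}$ indexed by $\Omega$ have squared norm at most 8, so
$$\mathbb E\|\tilde{\mathcal A}(Z/M-\nu_e)\|^2\le8s/M=\eta^2/4.$$
With probability at least $3/4$, therefore,
$$\|\tilde{\mathcal A}(E_e-V_e-Z/M)\|\le2\eta.\tag{23}$$

*4) One set of rows serves many entries:* For $e\in\Omega$ and a set $R$ of matrix rows, call $(e,R)$ *good* if $|R|\le r/2$ and some $U$ supported on the rows $R$ satisfies $\|\tilde{\mathcal A}(E_e-V_e-U)\|\le2\eta$.

Draw $e$ uniformly from $\Omega$, and then draw $Z$. Let $b_i$ be the $i$th row sum of $Z$ plus an independent Poisson variable of mean $\pi_0=1/(16D)$. Put $R=\{i:b_i>0\}$. Then $\mathbb E|R|\le sM+r/16\le r/8$. By (23) and Markov's inequality, $(e,R)$ is good with probability at least $1/2$.

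Let $\mathbb P$ be this law of $(e,b)$. Let $\mathbb Q$ be the law under which $e$ is uniform on $\Omega$ and the $b_i$ are i.i.d. Poisson of mean $\pi_0$, independent of $e$. The relative entropy of a Poisson law of mean $\pi_0+x$ with respect to one of mean $\pi_0$ is at most $x\log(1+x/\pi_0)$. This function of $x$ is convex and vanishes at zero.

Each entry has at most $s$ blocks. The row sums of $\mu_P'$ are at most $\kappa/|\Omega_P|$ and total at most 1. By convexity, and since $16sM\le\kappa^2$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac M{|\Omega|}\sum_{e\in\Omega}\sum_{P\in\mathcal P(e)}\log\left(1+\frac{16sM\kappa D}{|\Omega_P|}\right)\le\frac{M\Psi}{|\Omega|}\le H,$$
where $H=CMs\log\kappa$ by Lemma 10(b).

For any event $F$, we have $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(F)\log(1/\mathbb Q(F))-\log2$. Hence $(e,R)$ is good under $\mathbb Q$ with probability at least $\frac14\exp(-2H)$. Under $\mathbb Q$, the entry and the row set are independent. So some fixed $R$ is good for at least $\frac N8\exp(-2H)$ entries.

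*5) Conclusion:* Suppose this number exceeds $2rn$. We can then choose greedily $q=\lfloor r/2\rfloor\ge r/3$ good entries $e_1,\dots,e_q$, in distinct columns and in distinct rows outside $R$. Let $U_i$ witness that $(e_i,R)$ is good. Averaging over signs gives $\epsilon_i=\pm1$ such that
$$X=\sum_{i=1}^q\epsilon_i\,(E_{e_i}-V_{e_i}-U_i)\quad\text{satisfies}\quad\|\tilde{\mathcal A}(X)\|\le2\eta\sqrt q.$$

The matrix $\sum_i\epsilon_i(E_{e_i}-U_i)$ has rank at most $q+|R|\le r$. Outside the rows $R$ it is a signed partial permutation matrix, so its nuclear norm is at least $q$. It differs from $X$ by at most $\eta q$ in nuclear norm. Now (22) gives
$$(1-\eta)q\le\Gamma\eta q+6\Gamma\eta\sqrt{rq}\le12\Gamma\eta q=0.6\,q,$$
which is false. Therefore $\frac N8\exp(-2H)\le2rn$, that is,
$$\log(m/r)\le\log16+2H\le C\,\Gamma^2s^2\log(\lambda\Gamma s).$$
This proves (7). ■

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194, 2021.

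[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. Allerton Conference*, 2008.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] J. Bourgain, S. Dirksen, and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geom. Funct. Anal.*, 25, 2015.

[5] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57, 2011.

[6] V. B. Chandar. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

[7] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *Proc. STOC*, 2013.

[8] A. Dasgupta, R. Kumar, and T. Sarlós. A sparse Johnson–Lindenstrauss transform. In *Proc. STOC*, 2010.

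[9] M. Fazel, E. Candès, B. Recht, and P. Parrilo. Compressed sensing and robust recovery of low rank matrices. In *Proc. Asilomar Conference on Signals, Systems and Computers*, 2008.

[10] M. A. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In *Proc. STOC*, 2012.

[11] V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.

[12] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[13] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. *Inf. Inference*, 5, 2016.

[14] A. Khajehnejad, S. Oymak, and B. Hassibi. Subspace expanders and matrix rank minimization. arXiv:1102.3947, 2011.

[15] K. G. Larsen, J. Nelson, and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In *Proc. STOC*, 2015.

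[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. In *Proc. NIPS*, 2011.

[18] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

[19] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *Proc. STOC*, 2013.

[20] J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.*, 199, 2024.

[21] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. In *Proc. NIPS*, 2012.

[22] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52, 2010.

[23] Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 9, 2000.

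[24] V. Y. F. Tan, L. Balzano, and S. C. Draper. Rank minimization over finite fields: fundamental limits and coding-theoretic interpretations. *IEEE Trans. Inform. Theory*, 58, 2012.

[25] J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.
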